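\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newcommand{\eb}{{\sf eb}}
\newcommand{\itn}{\operatorname{it}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{One Iteration per Three Edges:\\ Tight Depth and Pattern-Size Bounds for Edge-Based GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The color-refinement test EB-1WL of Barcel\'o et al.\ passes messages along edges and triangles. One iteration takes time $O(\alpha m)$ on a graph with $n$ vertices, $m$ edges and arboricity $\alpha$. We determine how many iterations the test needs.
(1)~EB-1WL always stabilizes within $m/3+4n$ iterations.
(2)~This is optimal up to an additive $O(n)$ for all $m\le n^2/20$, even on pairs of graphs that 2WL distinguishes in one iteration. The worst case of EB-1WL is therefore $\Theta(n^2)$ iterations, whereas that of 2WL is $\Theta(n)$. The same bound $m/3\pm O(n)$ holds for the number of layers of EB-GNNs and for the quantifier depth of the associated logic.
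(3)~The smallest chordal graph whose homomorphism counts witness an EB-1WL distinction has $2^{\Theta(m)}$ vertices in the worst case, even when the $4$-cycle is a non-chordal witness.
\end{abstract}

\section{Introduction}

The distinguishing power of message-passing graph neural networks (GNNs) is that of the Weisfeiler--Leman test 1WL \cite{MRF,XHLJ}. The stronger test 2WL colors all pairs of vertices and spends cubic time on each iteration. Barcel\'o, Jogl, Kozachinskiy, Lanzinger, Neumann and Rojas \cite{EB} proposed an intermediate test, EB-1WL, which colors only adjacent pairs and spends time $O(\alpha m)$ on each iteration. They showed that it has the same distinguishing power as a neural architecture, EB-GNN, and as a logic, CFOC$^3$. They also showed that it determines the number of homomorphisms from every chordal graph of treewidth at most two.

The time bound concerns one iteration, while the expressivity results concern the stable coloring. Counting color classes shows that fewer than $2m$ iterations are needed. One could hope for far fewer, since EB-1WL is a restriction of 2WL, and 2WL stabilizes within $5(n-1)$ iterations \cite{DN}. So we ask: \emph{How deep must edge-based message passing be to reach its full power?}

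A similar gap appears for homomorphism counts. Two non-isomorphic $n$-vertex graphs always differ in their counts from some pattern with at most $n$ vertices \cite{Lov}, but that pattern need not be chordal. \emph{How large must a chordal pattern be to explain a distinction made by EB-1WL?}

\medskip
\textbf{Our contributions.} We answer both questions with matching upper and lower bounds. All our examples are simple graphs without vertex or edge labels.
\begin{enumerate}
\item EB-1WL stabilizes within $m/3+4n$ iterations (Theorem~\ref{thm:upper}).
\item For $m\le n^2/20$, some pairs of graphs are distinguished by EB-1WL, but only after $m/3-O(n)$ iterations (Theorem~\ref{thm:lower}). They have arboricity $O(m/n)$, and one iteration of 2WL distinguishes them. This is our main result.
\item Some pairs are distinguished by a chordal pattern, but by none with fewer than $2^{\Omega(m)}$ vertices (Theorem~\ref{thm:hom}). Whenever EB-1WL distinguishes two graphs, a chordal pattern with at most $2^{4m}$ vertices does too (Proposition~\ref{prop:hom}).
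\end{enumerate}
Thus, for $n\ll m\le n^2/20$, the trivial bound $2m$ can be improved by a factor of six and no more.

\medskip
\textbf{Related work.} For 1WL, the trivial bound of $n-1$ iterations is attained \cite{KM}. For 2WL, upper bounds of $O(n^2/\log n)$ \cite{KS} and $O(n\log n)$ \cite{LPS} preceded the linear bound of D\"oring and Neuen \cite{DN}, which matches F\"urer's lower bound \cite{Fur}. For fixed $k\ge3$, the iteration number of $k$WL is $\Theta(n^{k-1})$ \cite{DN,CLNS}. We know of no earlier superlinear lower bound for EB-1WL. Transferring a lower bound from 2WL cannot give one, since 2WL needs only $O(n)$ iterations.

For patterns of treewidth $k\ge3$, Lichter and Vinall-Smeeth \cite{LV} proved that a smallest witness can have $2^{\Omega(n^{k/2})}$ vertices. Curticapean, Liu, Neuen and Seppelt \cite{CLNS} placed the worst case between $2^{\Omega(n^{k-1})}$ and $2^{O(n^{k-1}\log n)}$. By our results, chordal patterns reach the exponent $n^2$ already at treewidth two.

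Several of our ingredients are borrowed. Iterations that refine vertex classes are also treated separately in \cite{KS}. Gadgets that halve blocks of vertices one level after another come from Berkholz, Bonsma and Grohe \cite{BBG}. Storing the steps of a long propagation in tuples of vertices underlies \cite{GLNS,CLNS}. Theorem~\ref{thm:hom} uses parity graphs in the style of Cai, F\"urer and Immerman \cite{CFI}, Roberson's way of comparing their homomorphism counts \cite{Rob}, and forced branching as in \cite{LV,CLNS}.

\section{Preliminaries}

\paragraph{Graphs.} Graphs are finite, simple and undirected. As in \cite{EB}, input graphs have no isolated vertices. An \emph{ordered edge} is an ordered pair of adjacent vertices. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. The \emph{arboricity} of a graph is the least number of forests covering its edges. In a \emph{chordal} graph, all induced cycles are triangles. Every nonempty chordal graph has a \emph{simplicial} vertex, that is, one whose neighbors form a clique.

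\paragraph{The EB-1WL test.} Every ordered edge starts with the color $\eb^0(u,v)=1$. Writing $\nu^t(u)=\ms{\eb^t(u,x)\mid x\in N(u)}$, the update rule of \cite{EB} is
\begin{equation}\label{eq:update}
\eb^{t+1}(u,v)=\Big(\eb^t(u,v),\ \nu^t(u),\ \ms{(\eb^t(u,y),\eb^t(v,y))\mid y\in N(u)\cap N(v)},\ \nu^t(v)\Big).
\end{equation}
By induction, $\eb^t(u,v)$ determines $\eb^t(v,u)$. Hence the reverse of a color class is a color class.

\paragraph{Counting iterations.} Let $\mathcal P_t$ be the partition of the ordered edges of $G$ by $\eb^t$. The \emph{iteration number} $\itn(G)$ is the least $t$ with $\mathcal P_t=\mathcal P_{t+1}$. Let $\sep(G,H)$ be the least $t$ for which $G$ and $H$ have different multisets of $\eb^t$-colors, or $\infty$ if there is none. EB-1WL \emph{distinguishes} $G$ and $H$ if $\sep(G,H)<\infty$. (The multiset of $\eb^1$-colors determines the number of vertices.) In that case
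\begin{equation}\label{eq:sep}
\sep(G,H)\le\itn(G)+1.
\end{equation}
Indeed, if the multisets agree at time $\itn(G)+1$, then that iteration splits no class of the disjoint union $G\sqcup H$, and so they agree forever.

\section{The iteration number of EB-1WL}

The constant $1/3$ can be seen in a complete bipartite graph with $2^r$ vertices on each side. Split its edges like a $2\times2$ checkerboard, which distinguishes no vertices. Then halve both sides and recurse into the four blocks. This makes $1+4+\dots+4^{r-1}\approx4^r/3$ checkerboard splits on $4^r$ edges. We show that no refinement sequence is substantially longer (Sec.~\ref{sec:upper}), and that EB-1WL can be forced to make these splits one at a time (Sec.~\ref{sec:lower}).

\subsection{Upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Every graph $G$ with $n$ vertices and $m$ edges satisfies $\itn(G)+1\le m/3+4n$.
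\end{theorem}

\begin{proof}
The \emph{idea} is to weight each edge class by the reciprocal of its density. The total weight is at most $2m$, and almost every iteration increases it by at least $6$.

Let $\mathcal V_t$ be the partition of the vertices by $\nu^t$, so that $\mathcal V_{t+1}$ refines $\mathcal V_t$. Call $t$ \emph{regular} if $t\ge1$ and $\mathcal V_t=\mathcal V_{t-1}$. Call a step $t\to t+1$ with $t<\itn(G)$ \emph{quiet} if $t$ and $t+1$ are both regular. The vertex partition changes at most $n-1$ times, so at most $2n-1$ steps are not quiet.

\paragraph{Part 1: The potential.} Let $t$ be regular and $C\in\mathcal P_t$. By \eqref{eq:update}, we have $C\subseteq A\times B$ for some $A,B\in\mathcal V_{t-1}=\mathcal V_t$. By the definition of $\mathcal V_t$, every vertex of $A$ is the tail of the same number $d\ge1$ of edges of $C$. The same argument for the reverse of $C$ shows that every vertex of $B$ is the head of an edge of $C$. We call $d$ the \emph{degree} of $C$ and put
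\[
\omega(C)=|B|/d,\qquad \Phi(t)=\sum_{C\in\mathcal P_t}\omega(C).
\]
Since $1\le\omega(C)\le|B|\le|C|$, we have $0\le\Phi(t)\le2m$.

The potential is nondecreasing over regular times. Indeed, at a later regular time $C$ has become classes $C_i\subseteq A_i\times B_i$ of degrees $d_i\le d$, and the sets $B_i$ cover $B$. Hence $\sum_i|B_i|/d_i\ge|B|/d$.

\paragraph{Part 2: The gain of a quiet step.} Suppose a quiet step splits $C$ into $k\ge2$ parts. The vertex classes are unchanged, so the degrees $d_1,\dots,d_k$ of the parts sum to $d$. By Cauchy--Schwarz, the contribution of $C$ to $\Phi$ grows by
\begin{equation}\label{eq:gain}
\sum_{i=1}^k\frac{|B|}{d_i}-\frac{|B|}{d}\ \ge\ (k^2-1)\frac{|B|}{d}\ \ge\ 3\,\omega(C)\ \ge\ 3.
\end{equation}
The gain also exceeds $|B|/d_i$ for each $i$, because every other part has weight above $|B|/d$.

Call a quiet step \emph{cheap} if $\Phi$ grows by less than $6$. By \eqref{eq:gain}, such a step splits exactly one class $C$. This class must be its own reverse, so $C\subseteq A\times A$ with $|A|\ge2$. Moreover $d>|A|/2$, and $d_i>|A|/6$ for all $i$. Hence every part has degree less than $d-|A|/6$.

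The degrees of the classes inside $A\times A$ sum to less than $|A|$, so $C$ is the only one of degree above $|A|/2$. A later cheap step with the same set $A$ therefore splits a subset of a part of $C$. The degrees in successive cheap steps for $A$ lie between $|A|/2$ and $|A|$ and drop by more than $|A|/6$ each time. So there are at most three such steps.

A chain of partitions of $n$ vertices has at most $n-1$ distinct classes of size at least two. Thus at most $3(n-1)$ steps are cheap. If there are $Q$ quiet steps, then $6Q-9(n-1)\le2m$. Consequently $\itn(G)+1\le Q+2n\le m/3+4n$.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $c$ with the following property. For all positive integers $n,m$ with $cn\le m\le n^2/20$, there are $K_4$-free graphs $G$ and $H$, each with at most $n$ vertices, at most $m$ edges and arboricity at most $5m/n$, such that
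\[
m/3-cn\ \le\ \sep(G,H)\ <\ \infty.
\]
Moreover, $\hom(C_4,G)\ne\hom(C_4,H)$, and 2WL distinguishes $G$ and $H$ after one iteration.
\end{theorem}

\begin{proof}
The \emph{idea} is to arrange almost all edges into $4^r$ strips of triangles, called wires. Wires share vertices but not edges, and a checkerboard split travels along them at one edge per iteration. We join the ends of the wires according to a Gray code. At every level of the recursion, the split must then traverse the blocks one after another. Only when it leaves the last block does a switch start the next level.

\paragraph{Part 1: The graphs.} Fix integers $r\ge2$ and $L\ge b\ge2$.

\emph{Words.} Let $W=\{0,1\}^{2r}$. For a word $u$, let $u|_k$ be its prefix of length $k$, or $u$ itself if $|u|\le k$. For $w\in W$ define $x(w),y(w)\in\{0,1\}^r$ by
\[
x(w)_i=w_{2i},\qquad y(w)_i=w_{2i-1}+w_{2i}\pmod2.
\]
This is a bijection from $W$ to $\{0,1\}^r\times\{0,1\}^r$. Knowing $w|_{2h}$ is equivalent to knowing $x(w)|_h$ and $y(w)|_h$, and the next bit of $w$ is $x(w)_{h+1}+y(w)_{h+1}$. So for $h<r$:
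\begin{quote}
$(*)$ The multiset $\ms{w|_{2h+1}\mid x(w)=x}$ depends only on $x|_h$. The multiset $\ms{w|_{2h+1}\mid y(w)=y}$ depends only on $y|_h$.
\end{quote}

We define two involutions on words of length $k$, for $1\le k\le2r$. The map $\sigma$ flips the first bit. The map $\rho$ flips the bit after the first $1$. The two words $0^k$ and $0^{k-1}1$ have no such bit; $\rho$ fixes them if $k<2r$ and swaps them if $k=2r$. Both maps commute with taking prefixes, and neither has a fixed point in $W$.

Starting from $0^k$ and applying $\sigma,\rho,\sigma,\dots,\sigma$ alternately lists all words of length $k$ once and ends at $0^{k-1}1$. This is the reflected Gray code: the list for $k+1$ is the list for $k$ with $0$ appended, followed by its reverse with $1$ appended.

\emph{Rails and wires.} In a grid with $b$ columns, walk along row $1$ from left to right, go down two steps, walk along row $3$ from right to left, go down two steps, and so on. Let $(i_1,j_1),\dots,(i_L,j_L)$ be the first $L$ cells visited. They form an induced path of the grid, which meets every column and $a\le2L/(b+1)+2$ rows.

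For every $x\in\{0,1\}^r$ take a path $p(x,1),\dots,p(x,a)$. For every $y\in\{0,1\}^r$ take a path $q(y,1),\dots,q(y,b)$. These paths are the \emph{rails}. For $w\in W$ and $1\le\ell\le L$, add the \emph{wire edge}
\[
e(w,\ell)=\{p(x(w),i_\ell),\ q(y(w),j_\ell)\}.
\]
Add a \emph{near terminal} $f(w)$ adjacent to both ends of $e(w,1)$, and a \emph{far terminal} $g(w)$ adjacent to both ends of $e(w,L)$.

\emph{Turns and the tree.} A \emph{connector} between two vertices is a new vertex adjacent to both. Put one \emph{turn connector} on each pair $\{g(w),g(\sigma w)\}$ and each pair $\{f(w),f(\rho w)\}$. For every word $u$ with $0\le|u|<2r$, add an \emph{inner vertex} $f(u)$ adjacent to $f(u0)$ and $f(u1)$. The vertices $f(\cdot)$ form a complete binary tree.

\emph{Switches.} For $k=2,4,\dots,2r$, add a \emph{switch} $Z_k$ consisting of two vertices $z_k^0,z_k^1$. To \emph{link} $Z_k$ to a word $u$ means the following. Every $f(u')$ with $|u'|=|u|+1$ receives two connectors to $Z_k$. Both go to $z_k^0$ if $u'=u0$, both go to $z_k^1$ if $u'=u1$, and otherwise one goes to each. For $k=2,4,\dots,2r-2$, we
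\begin{itemize}
\item link $Z_k$ to $0^k$, calling the new vertices \emph{start connectors};
\item link $Z_{k+2}$ to $0^{k-1}1$, calling the new vertices \emph{finish connectors}.
\end{itemize}

\emph{The difference.} For $\varepsilon\in\{0,1\}$ add a path $z_{2r}^\varepsilon,o_1^\varepsilon,o_2^\varepsilon,o_3^\varepsilon$. In $G$, join $o_3^\varepsilon$ to $z_{2r}^\varepsilon$. In $H$, join $o_3^\varepsilon$ to $z_{2r}^{1-\varepsilon}$. The graphs are otherwise identical.

\emph{Kinds.} The vertices so far are of eleven kinds: $q$-vertices, $p$-vertices, near terminals, far terminals, inner vertices, the three kinds of connectors, $o$-vertices, the vertex $z_2^0$, and the other switch vertices. Attach $0,1,\dots,10$ pendant leaves, respectively, to each vertex of these kinds. These leaves are the only vertices of degree one. This completes the construction.

The vertices outside the rails induce a triangle-free graph, and the cells $(i_\ell,j_\ell)$ form an induced path. So the triangles of both graphs are exactly the following, for $w\in W$:
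\begin{itemize}
\item $\Delta(w,0)$, formed by $f(w)$ and $e(w,1)$;
\item $\Delta(w,\ell)$ for $0<\ell<L$, formed by $e(w,\ell)$, $e(w,\ell+1)$ and a rail edge;
\item $\Delta(w,L)$, formed by $e(w,L)$ and $g(w)$.
\end{itemize}
There is no $K_4$. Indeed, a terminal lies in only one triangle, and a $K_4$ on the rails would need a $2\times2$ square of visited cells.

The graphs have the same degrees, and $G$ has exactly two more $4$-cycles than $H$. They therefore differ in $\hom(C_4,\cdot)=\sum_{v,v'}|N(v)\cap N(v')|^2$. One iteration of 2WL determines this sum.

\paragraph{Part 2: EB-1WL is slow.} We exhibit a long sequence of colorings that stays ahead of the test and does not distinguish the graphs.

Let $k=2h$ with $1\le h<r$. A \emph{position} is a pair $(u,\ell)\in\{0,1\}^k\times\{1,\dots,L\}$, and the position of $e(w,\ell)$ is $(w|_k,\ell)$. Order the positions by taking the words $u$ in Gray code order, with $\ell$ increasing for the first word, decreasing for the second, and so on. The first position is $(0^k,1)$ and the last is $(0^{k-1}1,1)$. The pairs of consecutive positions are
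\begin{equation}\label{eq:consecutive}
\{(u,\ell),(u,\ell+1)\},\qquad\{(u,L),(\sigma u,L)\},\qquad\{(u,1),(\rho u,1)\}\ \text{ for }\rho u\ne u.
\end{equation}

A \emph{stage} is a pair $(k,\tau)$ with $k$ as above and $0\le\tau<2^kL$. At this stage the first $\tau$ positions are \emph{open}, and the next one is the \emph{front}. Put
\[
O=\{0^k\}\cup\{u,\rho u\mid(u,1)\text{ is open}\},\qquad O'=\{u,\sigma u\mid(u,L)\text{ is open}\}.
\]
Then $\rho O=O$ and $\sigma O'=O'$. Also $0^{k-1}1\notin O$, since $\rho$ fixes this word and the last position is never open. Call a wire edge open if its position is open, $f(w)$ open if $w|_k\in O$, and $g(w)$ open if $w|_k\in O'$. For $X\subseteq\{0,1\}^k$ and any word $u$, let $\langle u\rangle_X$ be $u|_{k+1}$ if $u|_k\in X$, and $u|_k$ otherwise.

The color $\chi(v)$ of a vertex at this stage consists of its kind (with leaves as a further kind) and the following data:
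\[
\begin{array}{ll}
p(x,i),\ q(y,j): & (i,x|_h)\text{ and }(j,y|_h),\text{ respectively};\\
f(u),\ g(w): & (|u|,\langle u\rangle_O)\text{ and }\langle w\rangle_{O'},\text{ respectively};\\
z_\kappa^\varepsilon: & (\kappa,\varepsilon)\text{ if }\kappa\le k,\text{ and only }\kappa\text{ if }\kappa>k;\\
o_i^\varepsilon: & i;\\
\text{a connector}: & \text{the multiset of the colors of its two ends};\\
\text{a leaf}: & \text{the color of its neighbor}.
\end{array}
\]
The color $\chi(v,v')$ of an ordered edge is $(\chi(v),\chi(v'))$, extended by the bit $w_{k+1}$ if the edge is an open wire edge $e(w,\ell)$. Since $k<2r$, the two vertices of $Z_{2r}$ have the same color. Hence $G$ and $H$ have the same multiset of edge colors.

In the next lemma, ``determines'' refers to one function that works for both graphs.

\begin{lemma}\label{lem:stage}
At every stage:
\begin{enumerate}
\item[(a)] $\chi(v)$ determines $\ms{\chi(v,v')\mid v'\in N(v)}$.
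\item[(b)] $\chi(v,v')$ determines $\ms{(\chi(v,v''),\chi(v',v''))\mid v''\in N(v)\cap N(v')}$, provided that for a wire edge $e(w,\ell)$ at the front we are also given $w_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All colors on $\Delta(w,\ell)$ are functions of $\ell$ and $w|_{k+1}$. If the triangle contains no open wire edge and no open terminal, they are functions of $\ell$ and $w|_k$.

(a) The kind of a vertex gives its number of leaves. The claim is then immediate for leaves, connectors and $o$-vertices.

The color of $p(x,i)$ determines the colors of its rail neighbors. Its wire edges and its edges to terminals come in families, which depend only on $i$ and are each indexed by all $w$ with $x(w)=x$. Within a family the color is a function of $w|_{k+1}$, so $(*)$ applies. The $q$-vertices are symmetric.

The color of a terminal determines $w|_k$ and hence the colors of its two rail neighbors. It determines the color of its turn connector because $\langle\rho w\rangle_O=\rho\langle w\rangle_O$ and $\langle\sigma w\rangle_{O'}=\sigma\langle w\rangle_{O'}$. The color of $f(u)$ determines that of its parent. It also determines the colors of its children: if $|u|\le k$ it determines $u$, and otherwise $\langle u0\rangle_O=\langle u1\rangle_O=\langle u\rangle_O$.

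Next consider a link between a switch $Z_\kappa$ and a word $u$.
\begin{itemize}
\item If $\kappa\le k$, then $|u|<k$ or $u=0^k\in O$. So each of $z_\kappa^0,z_\kappa^1,f(u0),f(u1)$ is the only vertex of its color. All other tree vertices on that level have one connector to each switch vertex.
\item If $\kappa>k$, then $|u|>k$ or $u=0^{k-1}1\notin O$. So $\chi(f(u0))=\chi(f(u1))$. Thus $z_\kappa^0$ and $z_\kappa^1$ see the same multiset of connector colors. Each tree vertex on that level has two connectors, whose colors are determined by its own.
\end{itemize}
Finally, in both graphs each vertex of $Z_{2r}$ has one neighbor of the form $o_1^\varepsilon$ and one of the form $o_3^\varepsilon$.

(b) Only three types of edges lie in triangles.

The rail edge $\{p(x,i),p(x,i+1)\}$ lies in $\Delta(w,\ell)$ exactly when $x(w)=x$ and $\{i_\ell,i_{\ell+1}\}=\{i,i+1\}$. So $(*)$ applies again, and likewise for the $q$-rails.

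An edge between a terminal and a rail lies in one triangle. If the terminal is open, its color gives $w|_{k+1}$. Otherwise nothing in the triangle is open, and $w|_k$ suffices.

The wire edge $e(w,\ell)$ lies in $\Delta(w,\ell-1)$ and $\Delta(w,\ell)$, and its color gives $\ell$ and $w|_k$. If it is open or at the front, we also know $w_{k+1}$. Otherwise its position comes after the front. That position is then not the first, and no position consecutive to it is open. By \eqref{eq:consecutive}, neither triangle contains an open wire edge or an open terminal, so $w|_k$ suffices.
\end{proof}

List the stages lexicographically, with colorings $\chi_0,\dots,\chi_{T-1}$, where
\[
T=L\sum_{h=1}^{r-1}4^h=\frac{L(4^r-4)}3.
\]
Each $\chi_{t+1}$ refines $\chi_t$ and reveals $w_{k+1}$ on the wire edges at the front of $\chi_t$. For fixed $k$ this holds because the front becomes open and the sets $O,O'$ only grow. When $k$ increases, the new coloring reveals all prefixes of length $k+2$.

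By Lemma~\ref{lem:stage}, rule \eqref{eq:update} and induction, $\eb^t(v,v')$ is a function of $\chi_t(v,v')$ for every $t<T$, with the same function in both graphs. Hence $\sep(G,H)\ge T$.

\paragraph{Part 3: EB-1WL succeeds.} Consider the stable coloring of $G\sqcup H$. Call a set of vertices \emph{visible} if it is a union of $\nu$-classes. Call a set of edges visible if its orientations form a union of $\eb$-classes. A named vertex or edge stands for both of its copies. Visible sets are closed under Boolean operations, and by stability the following sets are visible:
\begin{itemize}
\item the edges between two visible vertex sets;
\item the vertices incident with a given number of edges of a visible set;
\item the edges that share a triangle with another edge belonging to a given visible set.
\end{itemize}
Counting leaves shows that each kind is visible. So are the set of wire edges and, working upwards from the near terminals, each level of the tree.

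Let $X\subseteq W$ and suppose $f(X)$ is visible. Then so is $e(X,1)$, which consists of the wire edges sharing a triangle with an edge at $f(X)$. The set $e(X,\ell+1)$ consists of the wire edges sharing a triangle with another edge from $e(X,\ell)$, minus $e(X,\ell-1)$ if $\ell>1$. So $e(X,L)$ is visible, and then so is $g(X)$. The same argument leads from $g(X)$ back to $f(X)$. Crossing the turn connectors, we conclude that $f(\rho X)$ and $f(\sigma X)$ are visible.

The set $\{z_2^0\}$ is visible. Suppose $\{z_k^0\}$ is visible and $k<2r$. The only tree vertex with two start connectors to $z_k^0$ is $f(0^{k+1})$. Descending the tree, we see that $f(X)$ is visible for the set $X$ of words with prefix $0^{k+1}$. By the Gray code, the same holds for every prefix of length $k+1$. Ascending the tree, we see that $\{f(0^{k-1}10)\}$ is visible. Both finish connectors of this vertex lead to $z_{k+2}^0$, so $\{z_{k+2}^0\}$ is visible.

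By induction $\{z_{2r}^0\}$ is visible, and so is the set of its $o$-neighbors. In $G$, the $o$-vertex $o_2^0$ is adjacent to two of them. In $H$, no $o$-vertex is. Some color thus occurs in $G$ only, and $\sep(G,H)<\infty$.

\paragraph{Part 4: The parameters.} Apart from the rails, the leaves of the $p$-vertices and the wire edges, each graph has at most $c_04^r$ vertices and at most $c_04^r$ edges, for an absolute constant $c_0\ge4$. This holds because the sizes of the links form a geometric series.

Put $c=16c_0$, and let $r\ge2$ be maximal with $4^r\le m/(c_0n)$. Set
\[
s=2^r,\qquad L=\lfloor(m-2n)/s^2\rfloor,\qquad b=\lfloor n/(2s)\rfloor.
\]
Then $2\le b\le n\le L<4c_0n$. The number of $p$-vertices is
\[
sa\le4s^2L/n+2s\le4.5\,m/n.
\]
So there are at most $2sa+sb+c_0s^2\le10m/n+n/2\le n$ vertices. There are $s^2L\le m-2n$ wire edges and at most $2n$ other edges.

The edges at the $p$-vertices are covered by $sa$ stars. The remaining graph is $2$-degenerate: deleting leaves, connectors and terminals in this order leaves disjoint trees and cycles. The arboricity is thus at most $sa+2\le5m/n$. Finally,
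\[
T=\frac{s^2L-4L}3\ge\frac{m-3n-16c_0n}3\ge\frac m3-cn.\qedhere
\]
\end{proof}

By \eqref{eq:sep}, the largest iteration number of a graph with at most $n$ vertices and at most $m\le n^2/20$ edges is $m/3\pm O(n)$. (For $m<cn$ the lower bound is trivial.) Since $m\le\alpha n$, the worst case for arboricity at most $\alpha$ is $\Theta(\alpha n)$, for all $\alpha\le n$ above an absolute constant.

\section{The cost of the distinguishing power of EB-1WL}

We now turn to the descriptions of EB-1WL by logic (Sec.~\ref{sec:logic}) and by homomorphism counts (Sec.~\ref{sec:hom}).

\subsection{Quantifier depth}\label{sec:logic}

The logic CFOC of \cite{EB} is first-order logic with counting quantifiers in which every formula carries a guard saying that its free variables form a clique. CFOC$^3$ is its three-variable fragment. We use two facts from \cite[Lemma~3 and the proof of Theorem~2]{EB}. If $\sep(G,H)>t$, then $G$ and $H$ satisfy the same CFOC$^3$ sentences of quantifier depth at most $t$. If $\sep(G,H)=t$, then a CFOC$^3$ sentence of depth at most $t+2$ distinguishes them.

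\begin{corollary}
If CFOC$^3$ distinguishes two graphs with at most $n$ vertices and at most $m$ edges, then it does so with quantifier depth at most $m/3+4n+2$. The graphs of Theorem~\ref{thm:lower} require depth at least $m/3-cn$, even in CFOC with arbitrarily many variables.
\end{corollary}

\begin{proof}
For three variables, combine the two facts with \eqref{eq:sep} and Theorems~\ref{thm:upper} and~\ref{thm:lower}. On $K_4$-free graphs, every CFOC formula with four or more free variables is false. So in any sentence we may replace each subformula $\exists^{\ge j}y\,\phi$ that has three free variables by a false quantifier-free formula. Afterwards all subformulas have at most three free variables. Renaming variables gives a CFOC$^3$ sentence of no larger depth.
\end{proof}

\subsection{The size of chordal patterns}\label{sec:hom}

Theorem~3 of \cite{EB} states that EB-1WL distinguishes $G$ and $H$ whenever $\hom(F,G)\ne\hom(F,H)$ for some chordal $F$ of treewidth at most two. The converse is posed there as an open problem. It follows, with a size bound, from the standard linear-algebraic method of \cite{Dvo,GRS,Sep}. We include the argument to show that our lower bound is tight.

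\begin{proposition}\label{prop:hom}
If EB-1WL distinguishes graphs $G$ and $H$ with at most $m$ edges each, then $\hom(F,G)\ne\hom(F,H)$ for some chordal graph $F$ of treewidth at most two with at most $2^{4m}$ vertices.
\end{proposition}

\begin{proof}
Let $\Omega$ be the set of ordered edges of $G\sqcup H$, so $|\Omega|\le4m$. A connected pattern with an ordered root edge defines a function on $\Omega$, which counts the homomorphisms sending the root to $(u,v)$. If $f,g$ are the functions of two patterns, then so are the functions sending $(u,v)$ to
\[
f(v,u),\qquad f(u,v)g(u,v),\qquad\sum_{x\in N(u)}f(u,x),\qquad\sum_{y\in N(u)\cap N(v)}f(u,y)g(v,y).
\]
The new patterns arise by reversing the root, gluing along the roots, attaching a pendant root edge, and gluing onto two sides of a triangle. These operations preserve the class of chordal graphs of treewidth at most two, and they at most double the maximum number of vertices.

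Let $\mathcal F_1$ consist of a single rooted edge, and obtain $\mathcal F_{j+1}$ by adding to $\mathcal F_j$ the results of one operation. The real spans of the corresponding functions form an increasing chain in $\mathbb R^\Omega$. The operations are linear or bilinear, so for some $j\le4m$ the span $S$ of $\mathcal F_j$ is closed under all of them.

Since $S$ contains the constants and is closed under products, polynomial interpolation shows that it contains the indicator of every level set of each of its members. By \eqref{eq:update} and induction, it contains the indicator of every $\eb^t$-class. Hence the functional ``sum over $G$ minus sum over $H$'' does not vanish on $S$. It is then nonzero on the function of some $F\in\mathcal F_j$, where it equals $\hom(F,G)-\hom(F,H)$. This $F$ has at most $2^j$ vertices.
\end{proof}

\begin{theorem}\label{thm:hom}
For $n\ge1000$ and $n\le m\le n^2$, there are graphs $G$ and $H$ with at most $n$ vertices and at most $m$ edges that are distinguished by EB-1WL and by $\hom(C_4,\cdot)$, such that every chordal graph $F$ with $\hom(F,G)\ne\hom(F,H)$ has $2^{\Omega(m)}$ vertices.
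\end{theorem}

\begin{proof}
The \emph{idea} is to transport the three nonzero linear forms on $\mathbb F_2^2$ along a route of $\Omega(m)$ edges. A typical step lets only two of them pass, and the third must be rebuilt as their sum. A chordal pattern cannot share work between the two summands, so its size grows geometrically.

\paragraph{Part 1: The graphs.} Let $U=\mathbb F_2^2$, with nonzero elements $\lambda_0,\lambda_1,\lambda_2$ indexed modulo $3$. Fix $R\ge1$ and a positive multiple $b$ of $3$.

We first define a base graph $B$. It contains a \emph{cycle} $p_0,p_1,\dots,p_{4R-1}$. It also contains a \emph{chain} with vertices $q_0,\dots,q_b$ and $q_{j,\lambda}$, for $1\le j\le b$ and $\lambda\in U\setminus\{0,\lambda_j\}$. The chain edges join $q_{j,\lambda}$ to $q_{j-1}$ and to $q_j$. For $1\le i<4R$, join $p_i$
\begin{itemize}
\item to all chain vertices, if $i$ is odd;
\item to $q_b$, if $i\equiv2\pmod4$;
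\item to $q_0$, if $i\equiv0\pmod4$.
\end{itemize}
The triangles of $B$ have the forms $p_iqq'$ and $p_ip_{i+1}q$, where $q,q'$ are chain vertices. The graph $B$ is $K_4$-free, because one end of each cycle edge has at most one neighbor in the chain.

The edges $p_iq_j$ form the \emph{route}
\[
p_1q_0,\dots,p_1q_b,\quad p_2q_b,\quad p_3q_b,\dots,p_3q_0,\quad p_4q_0,\quad\dots,\quad p_{4R-1}q_0.
\]
Call its first edge $e^-$, its last edge $e^+$, and its unique edge at $p_{2R}$ the middle edge $e^*$.

Assign a subspace $D_e\subseteq U$ to every edge of $B$. Take $D_e=U$ for the cycle edges and for $e^-$ and $e^+$. Take $D_e=\{0,\lambda\}$ for the two chain edges at $q_{j,\lambda}$, and $D_e=\{0\}$ for all other edges. Both $G$ and $H$ have vertex set $V(B)\times U$. The vertices $(u,\xi)$ and $(v,\eta)$ are adjacent if $e=uv$ is an edge of $B$ and
\begin{equation}\label{eq:parity}
\lambda\cdot(\xi+\eta)=\lambda\cdot\theta_e\qquad\text{for all }\lambda\in D_e.
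\end{equation}
In $G$, all $\theta_e$ are zero. In $H$, the same holds except that $\theta_{e^+}$ is a fixed vector $\theta\ne0$.

A homomorphism from $F$ to either graph consists of a homomorphism $\varphi:F\to B$ and a solution $(\xi_v)_{v\in V(F)}$ of the linear system given by \eqref{eq:parity}. The system for $G$ is the homogeneous version of the system for $H$. So for each $\varphi$, the system for $H$ has either the same positive number of solutions as that for $G$, or none. It follows that $\hom(F,G)\ne\hom(F,H)$ exactly when the system for $H$ is inconsistent for some $\varphi$.

\paragraph{Part 2: Witnesses exist.} For $F=C_4$, mapping onto $p_0,p_1,q_0,p_{4R-1}$ gives an inconsistent system.

Say that $\lambda$ is \emph{forced on} $e$ if there are a chordal graph $F$ of treewidth at most two, a homomorphism $\varphi:F\to B$ and an edge $uv$ mapped to $e$, such that all solutions of the system for $H$ satisfy $\lambda\cdot(\xi_u+\xi_v)=0$. For $e\ne e^+$, all $\lambda\in D_e$ are forced on $e$. Gluing two patterns along an edge shows that the vectors forced on $e$ are closed under addition. Gluing two patterns onto a triangle shows that a vector forced on two sides of a triangle of $B$ is forced on the third.

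All of $U$ is forced on $e^-$, and this property passes along the route. A step that changes $i$ crosses a triangle containing a cycle edge. In a step between $p_iq_{j-1}$ and $p_iq_j$, each $\lambda\notin\{0,\lambda_j\}$ passes through $p_iq_{j,\lambda}$, and these two vectors span $U$. So some $\lambda$ with $\lambda\cdot\theta=1$ is forced on $e^+$. By \eqref{eq:parity}, the corresponding system is inconsistent. Hence a chordal graph of treewidth at most two distinguishes $G$ and $H$, and by \cite[Theorem~3]{EB} so does EB-1WL.

\paragraph{Part 3: Chordal witnesses are large.} Put $\Lambda=2^{Rb/3}$.

\begin{lemma}\label{lem:cost}
There are functions $M_e:U\to[0,\Lambda]$, for $e\in E(B)$, such that:
\begin{enumerate}
\item[(i)] $M_e(0)=0$ and $M_e(\lambda+\mu)\le M_e(\lambda)+M_e(\mu)$;
\item[(ii)] $M_e(\lambda)\le M_{e'}(\lambda)+M_{e''}(\lambda)$ whenever $e,e',e''$ form a triangle;
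\item[(iii)] $M_e(\lambda)\le1$ for $\lambda\in D_e$;
\item[(iv)] $M_{e^*}(\lambda)=\Lambda$ for $\lambda\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We specify the values at the three nonzero vectors. On cycle edges all three are $0$. On the chain edges at $q_{j,\lambda}$, the value at $\lambda$ is $0$ and the other two are $\Lambda$.

On $e^-$ all three values are $1$. Now follow the route up to $e^*$. A step that changes $i$ keeps all values. A step between $p_iq_{j-1}$ and $p_iq_j$, in either direction, keeps the two values $\beta,\gamma$ at the vectors other than $\lambda_j$. It replaces the value at $\lambda_j$ by $\min(\Lambda,\beta+\gamma)$. On $p_iq_{j,\lambda}$, use the kept value at $\lambda$, and $\Lambda$ at the other two vectors. Extend the definition to $i>2R$ by the automorphism $p_i\mapsto p_{4R-i}$ of $B$, which fixes $p_0$, the chain and $e^*$.

Property (iii) is clear. Every triple of values is constant or has the form $(\beta,\Lambda,\Lambda)$ or $(\beta,\gamma,\min(\Lambda,\beta+\gamma))$, which gives (i). For fixed $\lambda\ne0$, the values on the sides of a triangle have the form $(\beta,\beta,0)$ or $(\beta,\Lambda,\Lambda)$, which gives (ii).

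For (iv), note that the minimum of the three values never decreases on the way to $e^*$. Three consecutive steps at the same $p_i$ replace each value once, so they raise the minimum from $\beta$ to at least $\min(\Lambda,2\beta)$. There are $Rb/3$ disjoint such triples of steps before $e^*$.
\end{proof}

Let $F$ be chordal with $\hom(F,G)\ne\hom(F,H)$, and fix $\varphi$ whose system for $H$ is inconsistent. A \emph{flow} assigns a vector $\mu_f\in U$ to each edge $f$ of $F$ so that the vectors at every vertex sum to zero. Let $E^+$ be the set of edges of $B$ between the chain and the vertices $p_i$ with $i>2R$. Define
\[
\operatorname{cost}(\mu)=\sum_fM_{\varphi(f)}(\mu_f),\qquad\pi(\mu)=\sum_{f:\,\varphi(f)\in E^+}\mu_f\cdot\theta\ \in\mathbb F_2.
\]
Some linear combination of the equations reads $0=1$. Such a combination is a flow with $\mu_f\in D_{\varphi(f)}$ for all $f$. It has $\pi(\mu)=1$, because $D_e=\{0\}$ for all $e\in E^+\setminus\{e^+\}$. By (iii), its cost is at most $|E(F)|$.

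Now delete simplicial vertices of $F$ one at a time, maintaining a flow on what remains. Since $B$ is $K_4$-free, so is $F$, and each deleted vertex has degree at most two. In particular, $|E(F)|\le2|V(F)|$. If the deleted vertex has degree one, its edge carries $0$. If it has degree two, its edges carry the same vector $\lambda$. In that case we first add $\lambda$ to all three edges of the triangle at this vertex, which clears the two edges to be deleted. By (i) and (ii), the cost never increases.

At the end $\pi=0$, so some step changes $\pi$. That step adds a nonzero vector around a triangle whose image has an odd number of edges in $E^+$. The only such triangle of $B$ is formed by $e^*$ and $p_{2R+1}$. So an edge mapped to $e^*$ carries a nonzero vector just before or just after the addition. By (iv), the cost at that moment is at least $\Lambda$. Therefore $|V(F)|\ge|E(F)|/2\ge\Lambda/2$.

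Finally, $B$ has $4R+3b+1$ vertices and at most $13Rb$ edges. So $G$ and $H$ have $16R+12b+4$ vertices and at most $208Rb$ edges. Choosing $b=3\lfloor n/1000\rfloor$ and $R=\lceil m/(100n)\rceil$ meets the size bounds and gives $Rb=\Omega(m)$.
\end{proof}

\section{The depth of edge-based graph neural networks}

An EB-GNN \cite{EB} keeps a feature vector on each ordered edge. Each layer aggregates over the three multisets in \eqref{eq:update}, and the output is the sum of the final features. The proof of \cite[Theorem~4]{EB} distinguishes $G$ and $H$ by an EB-GNN with $\sep(G,H)+1$ layers.

\begin{corollary}
If an EB-GNN distinguishes two graphs with at most $n$ vertices and at most $m$ edges, then one with at most $m/3+4n+1$ layers does. Every EB-GNN that distinguishes the graphs of Theorem~\ref{thm:lower} has at least $m/3-cn$ layers, whatever its dimension and parameters.
\end{corollary}

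\begin{proof}
The first claim follows from \eqref{eq:sep} and Theorem~\ref{thm:upper}. For the second, the feature of $(u,v)$ after $t$ layers is a function of $\eb^t(u,v)$, by induction on $t$. So the two outputs agree when $t<\sep(G,H)$.
\end{proof}

The lower bound uses nothing about the layers except their inputs. It therefore holds for arbitrary aggregation, update and pooling functions on these multisets. Each layer updates every edge, so reaching the full power of the architecture on dense graphs can take $\Omega(n^4)$ feature updates. Running all $O(n)$ iterations of 2WL takes $O(n^4)$ messages.

\section{Conclusion, Limitations and Future work}

Restricting 2WL to edges and triangles makes each iteration cheaper, but it raises the worst-case number of iterations from $\Theta(n)$ to $m/3\pm O(n)$ for $m\le n^2/20$. Restricting patterns to chordal graphs can raise the size of a smallest witness from at most four to $2^{\Theta(m)}$. The expressivity theorems of \cite{EB} thus admit quantitative versions with these bounds, and with no better ones.

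\emph{Limitations.} These are worst-case results. We did not optimize the constant $c$, and Theorem~\ref{thm:lower} says nothing about graphs as sparse as the molecular benchmarks of \cite{EB}. It bounds synchronous iterations and layers, and does not bound the running time of other algorithms that compute the stable coloring.

\emph{Future work.} In terms of $n$ alone, our theorems place the largest iteration number between $n^2/60-O(n)$ and $n^2/6+O(n)$. The leading constant remains open, as does the largest edge density at which $m/3-o(m)$ iterations are possible.

\end{document}
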